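# A SHORT PROOF OF SPECTRUM LOCALIZATION FOR THE STATIC VOLUME INTEGRAL OPERATOR OF 3D ELECTROMAGNETIC SCATTERING

Claude

*Autonomous unpublished manuscript*

**Abstract.** The volume singular integral equation (VSIE) for a bounded 3D dielectric body is considered in the space of square-integrable fields. A theorem of Samokhin, Shestopalov, and Kobayashi places the whole spectrum of the static VSIE operator in the convex envelope of the permittivity values if the medium is isotropic, and in an explicit rectangle if it is anisotropic. Both statements are proved here by means of one operator identity, a geometric series, and the expansion of a square. The permittivity need only be bounded and measurable, provided that the background value is counted among its values. An explicit enclosure of the spectrum at low frequencies is deduced. For the static equation, an error bound for simple iterations is obtained when the localization domain does not contain the origin.

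**1. Introduction.** Volume singular integral equations (VSIEs) reduce the scattering of electromagnetic waves by an inhomogeneous dielectric body to a problem posed on the body alone. Their discretization produces large dense systems, which are solved by iterations. Stationary methods need very little memory, but their parameters are fixed in advance, so one has to know beforehand where the spectrum of the operator lies.

For low frequencies this information is supplied by Samokhin, Shestopalov, and Kobayashi [12], who continue the work of Budko, Samokhin, and Samokhin [2, 3]. The central result of [12], on which its choice of parameters for the scattering problem rests, is formed by Theorems 5.3 and 5.4. They state that, for a Hölder-continuous permittivity, the whole spectrum of the static operator lies in the convex envelope of the permittivity values (isotropic medium), or in a rectangle determined by the Hermitian parts of the tensor (anisotropic medium). The proof in [12] uses a Noether criterion for multidimensional singular operators, the constancy of the index, the reduction of the eigenvalue problem to a differential equation, and an energy identity that requires decay at infinity.

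Hilbert space methods offer a shorter way. Friedman and Pasciak [6] and Costabel, Darrigrand, and Sakly [4] analyze the operator for a homogeneous body, and a numerical range bound for this case is given in [5]. Kirsch [7] treats variable coefficients through an equivalent variational problem. Milton [9] studies resolvents of local operators compressed to a space of potential fields. The shortest proof that we can assemble from such results has two stages. First the spectral problem on the body is shown to be equivalent to a problem in the whole space. Then the latter is solved by the Lax–Milgram lemma or by the theorem that the closed numerical range contains the spectrum. Alternatively, one can appeal to general theorems on spectra of products [14].

Our goal is a proof that needs neither stage. Let $\hat A$ be the static operator and $\hat\varepsilon$ the relative permittivity, a bounded measurable tensor equal to $\hat I$ outside the body. We show in a few lines that, for every complex $\mu$,

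$$\|(\hat A-\mu\hat I)^n(\hat A-\hat I)\|\le \sup_x|\hat\varepsilon(x)-\hat I|\cdot\sup_x|\hat\varepsilon(x)-\mu\hat I|^n ,\qquad x\in\mathbb R^3.$$

A geometric series then gives the resolvent outside a disc centered at $\mu$. The intersection of these discs lies in the domains described in [12].

The ingredients have predecessors. Bounding the product of a projection and a local operator, with a freely chosen reference medium, is the standard convergence argument for the Moulinec–Suquet scheme in the theory of composites [10, Section 2.3]. Bonnet [1] solves a modified static VSIE by a Neumann series. The description of a closed numerical range as an intersection of discs is classical [13]. The contribution here is the use of the factor $\hat A-\hat I$, which makes the composite-medium bound apply directly to the unmodified operator on the body and turns it into a complete proof of the localization theorem.

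In Section 2 we recall, with proofs, how spectral information is used in stationary iterations. In Section 3 we introduce the integral operator. Section 4 contains the proof of the main result, Theorem 4.1, and does not depend on Section 2. In Section 5 we pass to nonzero low frequencies and estimate the iteration error. In Section 6 we discuss the argument and its limits.

**2. Generalized simple and Chebyshev iterations.** The arguments of this section are classical. Let $\hat A$ be a bounded operator in a complex Banach space. To solve $\hat Au=f$, put

$$u_{j}=u_{j-1}-\tau_j(\hat Au_{j-1}-f),\qquad j=1,2,\dots,\tag{2.1}$$

where the complex parameters $\tau_j$ repeat with period $n$. This is the generalized Chebyshev iteration of [12], and for $n=1$ it is the generalized simple iteration. Over one period the error is multiplied by $p(\hat A)$, where $p(z)=\prod_{j=1}^n(1-\tau_jz)$.

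Let $K$ be a compact set containing the spectrum of $\hat A$, and suppose that its convex envelope does not contain the origin. Consider the problem

$$\rho_{opt}=\min_{\tau_1,\dots,\tau_n}\ \max_{z\in K}|p(z)|.\tag{2.2}$$

Zero parameters are allowed, so $p$ runs over all polynomials of degree at most $n$ with $p(0)=1$. Their restrictions to $K$ form a finite-dimensional affine subspace of $C(K)$, and hence the minimum is attained.

Choose $c$ with $|c|=1$ and $d>0$ such that $\operatorname{Re}(cz)\ge d$ on $K$, and let $L=\max_K|z|$. For $\tau=cd/L^2$ we have $|1-\tau z|^2\le1-d^2/L^2$ on $K$. Therefore $\rho_{opt}<1$. For an optimal $p$, the spectral mapping theorem and the spectral radius formula give $\lim_{l\to\infty}\|p(\hat A)^l\|^{1/l}\le\rho_{opt}$. The errors inside a period differ from the error at its start by one of finitely many bounded factors. This yields the following statement, which for $K=\sigma(\hat A)$ is Theorem 3.1 of [12].

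THEOREM 2.1. *If the convex envelope of a compact set $K\supseteq\sigma(\hat A)$ does not contain the origin, then problem (2.2) has a solution and $\rho_{opt}<1$. With these parameters, iterations (2.1) converge to $\hat A^{-1}f$ from any initial approximation.*

If $K$ is a disc $|z-\mu|\le b$ with $0<b<|\mu|$, all the optimal parameters equal $1/\mu$ (Zarantonello's lemma, see [11]). Indeed, the polynomial $F(w)=w^np(\mu+b/w)$ takes the value $(-b/\mu)^n$ at the point $w=-b/\mu$ of the open unit disc. By the maximum principle, $\max_K|p|=\max_{|w|=1}|F|\ge(b/|\mu|)^n$. Equality holds exactly when $F$ is constant, that is, when $p(z)=(1-z/\mu)^n$.

**3. Statement of the scattering problem.** Let $Q\subset\mathbb R^3$ be a bounded domain of diameter $D$. The relative permittivity $\hat\varepsilon(x)$ is a complex $3\times3$ matrix, bounded and measurable in $x$, with $\hat\varepsilon(x)=\hat I$ outside $Q$. For a wavenumber $k_0$ with $\operatorname{Im}k_0\ge0$, the electric field satisfies $\hat A(k_0)\mathbf E=\mathbf E^0$ in $Q$, where

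$$\hat A(k_0)\mathbf E=\mathbf E-(k_0^2+\operatorname{grad}\operatorname{div})\int_Q G(R)\,(\hat\varepsilon(y)-\hat I)\mathbf E(y)\,dy,\qquad G(R)=\frac{e^{ik_0R}}{4\pi R},\tag{3.1}$$

and $R=|x-y|$. The derivatives are taken in the sense of distributions. The principal value form (4.7) of [12] is the same operator, rewritten by the classical formula for second derivatives of a volume potential [8].

We regard $\mathbf L_2(Q)$ as the space of square-integrable vector fields on $\mathbb R^3$ that vanish outside $Q$. Multiplication by the characteristic function of $Q$ is denoted by $\chi$. The inner product $(\cdot,\cdot)$ in $\mathbb C^3$ is linear in its first argument, and $|\cdot|$ denotes the Euclidean norm of a vector or the corresponding operator norm of a matrix.

The Fourier transform of $1/(4\pi|x|)$ is $|\xi|^{-2}$. Hence convolution with this function followed by $-\operatorname{grad}\operatorname{div}$ acts on Fourier transforms as multiplication by the matrix $\xi\xi^T/|\xi|^2$. Denote this multiplier on $\mathbf L_2(\mathbb R^3)$ by $\hat\Pi$. The matrix is an orthogonal projection for each $\xi\ne0$. By Plancherel's theorem, the static operator $\hat A=\hat A(0)$ therefore has the form

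$$\hat A=\hat I+\chi\hat\Pi(\hat\varepsilon-\hat I),\qquad \hat\Pi^2=\hat\Pi,\qquad\|\hat\Pi\|\le1.\tag{3.2}$$

No other property of the kernel is used in the next section. A field $\mathbf g\in\mathbf L_2(\mathbb R^3)$ will be called *potential* if $\hat\Pi\mathbf g=\mathbf g$.

**4. Spectrum of the integral operator.** We use the following notation.

DEFINITION. *The set $\Sigma$ is the closed convex envelope of the numbers $(\hat\varepsilon(x)v,v)$, where $x\in\mathbb R^3$, $v\in\mathbb C^3$, $|v|=1$. For complex $\mu$,*

$$r(\mu)=\sup_{x\in\mathbb R^3}|\hat\varepsilon(x)-\mu\hat I|,\qquad M=r(1).$$

Since $\hat\varepsilon=\hat I$ outside $Q$, we have $1\in\Sigma$ and $|1-\mu|\le r(\mu)$.

*Step A: the identity.* Let $\mathbf g$ be a potential field. As $\hat\varepsilon-\hat I$ vanishes outside $Q$, formula (3.2) gives

$$(\hat A-\mu\hat I)\chi\mathbf g=\chi\big[(1-\mu)\mathbf g+\hat\Pi(\hat\varepsilon-\hat I)\mathbf g\big]=\chi\hat\Pi(\hat\varepsilon-\mu\hat I)\mathbf g.\tag{4.1}$$

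The field $\hat\Pi(\hat\varepsilon-\mu\hat I)\mathbf g$ is again potential, and its norm is at most $r(\mu)\|\mathbf g\|$. For any $\mathbf u\in\mathbf L_2(Q)$ we have $(\hat A-\hat I)\mathbf u=\chi\mathbf g$, where $\mathbf g=\hat\Pi(\hat\varepsilon-\hat I)\mathbf u$ is potential and $\|\mathbf g\|\le M\|\mathbf u\|$. Applying (4.1) $n$ times, we obtain

$$\|(\hat A-\mu\hat I)^n(\hat A-\hat I)\|\le M\,r(\mu)^n,\qquad n=0,1,\dots\tag{4.2}$$

*Step B: the series.* Let $|\lambda-\mu|>r(\mu)$, so that in particular $\lambda\ne1$. By (4.2), the series

$$\hat S=\sum_{n=0}^\infty\frac{(\hat A-\mu\hat I)^n(\hat A-\hat I)}{(\lambda-\mu)^{n+1}}$$

converges in norm, and its sum commutes with $\hat A$. When multiplied by $\lambda\hat I-\hat A=(\lambda-\mu)\hat I-(\hat A-\mu\hat I)$, the series telescopes to $\hat A-\hat I$. Consequently $(\lambda\hat I-\hat A)(\hat I+\hat S)=(\lambda-1)\hat I$, and

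$$(\lambda\hat I-\hat A)^{-1}=\frac{\hat I+\hat S}{\lambda-1},\qquad\|\hat S\|\le\frac{M}{|\lambda-\mu|-r(\mu)}.\tag{4.3}$$

Thus the spectrum lies in every disc $|\lambda-\mu|\le r(\mu)$. For an isotropic medium this already finishes the proof, because a compact convex set is the intersection of the discs containing it. The last step covers the general case.

*Step C: the choice of $\mu$.* Let $\lambda$ be at distance $d>0$ from $\Sigma$. Let $\nu$, $|\nu|=1$, be the direction from $\lambda$ to the nearest point of $\Sigma$. By convexity, $\operatorname{Re}\bar\nu(z-\lambda)\ge d$ for all $z\in\Sigma$. Put $\mu=\lambda+t\nu$ with $t>0$. For every $x$ and every unit vector $v$,

$$|(\hat\varepsilon(x)-\mu\hat I)v|^2=t^2-2t\operatorname{Re}\bar\nu\big[(\hat\varepsilon(x)v,v)-\lambda\big]+|(\hat\varepsilon(x)-\lambda\hat I)v|^2 ,$$

and therefore

$$r(\mu)^2\le t^2-2td+r(\lambda)^2.\tag{4.4}$$

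For large $t$ this gives $r(\mu)<t=|\lambda-\mu|$. By Step B, $\lambda$ is not in the spectrum.

It remains to read off the two special cases. If $\hat\varepsilon=\varepsilon\hat I$, then $(\hat\varepsilon v,v)=\varepsilon$. In general, the real and imaginary parts of $(\hat\varepsilon v,v)$ are the quadratic forms of the Hermitian matrices

$$\hat\delta_1=\frac{\hat\varepsilon+\hat\varepsilon^*}{2},\qquad\hat\delta_2=\frac{\hat\varepsilon-\hat\varepsilon^*}{2i},$$

so they lie between the extreme eigenvalues of these matrices. Let $A^{(j)}_{\min}$ and $A^{(j)}_{\max}$ be the infimum and the supremum of the eigenvalues of $\hat\delta_j(x)$ over $x\in\mathbb R^3$. We arrive at the main result.

THEOREM 4.1. *Let $Q$ be a bounded domain, and let $\hat\varepsilon$ be bounded, measurable, and equal to $\hat I$ outside $Q$. Then the whole spectrum of the static operator $\hat A$ in $\mathbf L_2(Q)$ is contained in $\Sigma$. In particular:*

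*(a) for an isotropic medium, it lies in the closed convex envelope of the point $1$ and the values $\varepsilon(x)$, $x\in Q$;*

*(b) for any medium, it lies in the rectangle*

$$A^{(1)}_{\min}\le\operatorname{Re}\lambda\le A^{(1)}_{\max},\qquad A^{(2)}_{\min}\le\operatorname{Im}\lambda\le A^{(2)}_{\max}.$$

In [12] the permittivity is Hölder-continuous in the whole space, and so it tends to $\hat I$ at the boundary of $Q$. The exterior of $Q$ then adds nothing to the closed envelope or to the rectangle. Hence (a) and (b) contain Theorems 5.3 and 5.4 of [12] in full.

For a discontinuous permittivity the point $1$ cannot be omitted. For example, in a homogeneous isotropic body every smooth solenoidal field compactly supported in $Q$ satisfies $\hat A\mathbf u=\mathbf u$.

**5. Low frequencies and convergence of iterations.** The proof also bounds the resolvent. In Step C, for large $t$,

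$$t-r(\mu)\ge\frac{t^2-r(\mu)^2}{2t}\ge d-\frac{r(\lambda)^2}{2t}.$$

Let $t\to\infty$ in (4.3) and use $|\lambda-1|\ge d$. This gives

$$\|(\lambda\hat I-\hat A)^{-1}\|\le\frac{d+M}{d^2},\qquad d=\operatorname{dist}(\lambda,\Sigma)>0.\tag{5.1}$$

Now let $\kappa=|k_0|D\le1$. Write

$$G_0(R)=G(R)-\frac1{4\pi R}=\frac{ik_0}{4\pi}\int_0^1e^{isk_0R}\,ds .$$

The gradient of $G_0$ is bounded, so its distributional second derivatives contain no term concentrated at $R=0$. The Hessian of a radial function $f$ has norm $\max(|f''|,|f'|/R)$. Since $\operatorname{Im}k_0\ge0$, the kernel of $\hat A-\hat A(k_0)$ acting on $(\hat\varepsilon-\hat I)\mathbf E$ satisfies

$$|k_0^2G\hat I+\nabla\nabla G_0|\le\frac{|k_0|^2}{4\pi R}+\frac{|k_0|}{4\pi}\Big(\frac{|k_0|^2}{3}+\frac{|k_0|}{2R}\Big).$$

The integral of the right-hand side over the ball $R\le D$ equals $\tfrac34\kappa^2+\tfrac19\kappa^3\le\kappa^2$. Young's inequality for convolutions gives $\|\hat A(k_0)-\hat A\|\le M\kappa^2$.

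Suppose that a point $\lambda$ of the spectrum of $\hat A(k_0)$ is at distance $d>0$ from $\Sigma$. The product of $M\kappa^2$ and the bound (5.1) must be at least $1$, since otherwise a Neumann series would invert $\lambda\hat I-\hat A(k_0)$. Thus $d(d-M\kappa^2)\le M^2\kappa^2$, which forces $d\le M(\kappa+\kappa^2)$. Taking for $K$ in Theorem 2.1 the corresponding closed neighborhood of $\Sigma$, which is convex, we obtain the following.

THEOREM 5.1. *Under the assumptions of Theorem 4.1, let $\operatorname{Im}k_0\ge0$ and $\kappa=|k_0|D\le1$. Then the spectrum of $\hat A(k_0)$ lies in the set*

$$K=\{\lambda:\operatorname{dist}(\lambda,\Sigma)\le M(\kappa+\kappa^2)\}.$$

*If $0\notin K$, then iterations (2.1) for $\hat A(k_0)$, with parameters solving (2.2), converge for every period $n$.*

Finally, consider the static equation $\hat A\mathbf E=\mathbf E^0$ with $0\notin\Sigma$. Start the simple iteration with $\tau=1/\mu$ from the incident field, $\mathbf u_0=\mathbf E^0$. The initial error is $(\hat A-\hat I)\mathbf E$, and each step multiplies it by $\hat I-\hat A/\mu$. Hence (4.2) is itself an error estimate. A suitable $\mu$ is given by (4.4) with $\lambda=0$, $d=\operatorname{dist}(0,\Sigma)$, and $t=r(0)^2/d$.

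THEOREM 5.2. *Under the assumptions of Theorem 4.1, let $d=\operatorname{dist}(0,\Sigma)>0$. For every $\mu\ne0$, the simple iterations for the static equation with $\tau=1/\mu$ and $\mathbf u_0=\mathbf E^0$ satisfy*

$$\|\mathbf u_j-\mathbf E\|\le M\Big(\frac{r(\mu)}{|\mu|}\Big)^j\|\mathbf E\|,\qquad j=0,1,\dots$$

*There is a $\mu$ for which $r(\mu)/|\mu|\le\sqrt{1-d^2/r(0)^2}<1$.*

For an isotropic medium, $r(\mu)/|\mu|=\max_{z\in\Sigma}|1-z/\mu|$. This is the ratio minimized by the geometric algorithm of [12, Section 2] when it is applied to $\Sigma$. For instance, take a homogeneous body of any shape with real $\varepsilon>1$. The choice $\mu=(\varepsilon+1)/2$ gives a relative error of at most $(\varepsilon-1)\big(\frac{\varepsilon-1}{\varepsilon+1}\big)^j$.

**6. Discussion and conclusions.** The localization theorem follows from representation (3.2) and Steps A–C. The only analytic input is the Fourier transform of the Newton kernel together with Plancherel's theorem. No theory of singular operators, index, or transmission problems is involved. In contrast to the Hilbert space routes described in Section 1, no equivalence of two spectral problems has to be established, and no solvability lemma or spectral inclusion theorem is invoked, because the inverse operator is written down in (4.3).

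The same few lines treat continuous and discrete spectrum, isotropic and anisotropic media, and smooth and discontinuous permittivities. They also supply the explicit constants of Section 5.

We note what is not covered. The description of the essential spectrum in Theorems 5.1 and 5.2 of [12] is neither used nor reproved. From the convergence of spectra asserted in Lemma 5.1 of [12], we establish only the outer enclosure, which is the part needed to choose iteration parameters. The estimates concern the integral operator and need not hold for every discretization. In the discrete dipole approximation, for example, the matrix eigenvalues can leave the convex set predicted by the continuous problem [5].
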